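# Almost sure tracking in dynamic stochastic approximation with arbitrary covariates

Claude

*Autonomous unpublished manuscript*

At each time $n$ a regression function is observed at a chosen point $X_n$, with an error of bounded conditional variance. Its root is $\theta_n=f(s_n)$, where $s_n$ is an arbitrary nonrandom covariate revealed at time $n$, and $f$ is an unknown member of a known class. The regression functions are assumed to be bounded away from 0 away from their roots. For roots $\theta_n=\langle\beta,U_n\rangle$ in an inner product space and regression functions of at most linear growth, Ruppert (1979) obtained Cesàro convergence of $|X_n-\theta_n|$ to 0 when $\|U_n\|=O(n^\gamma)$, $\gamma<\frac14$. We construct a procedure with $X_n-\theta_n=o(1+\|U_n\|)$ almost surely, so that $X_n-\theta_n\to0$ for every bounded sequence $U_n$. Under linear growth the same procedure gives Cesàro convergence for $0\le\gamma\le\frac12$, at the rate $o(n^{\gamma/2-1/4})$ if the regression functions also leave 0 at least linearly. In infinite dimensions none of these three conclusions can be improved. We also characterize the classes for which almost sure convergence can be guaranteed along every covariate sequence. They are exactly the classes for which Cesàro convergence can be guaranteed.

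*Key words and phrases.* Stochastic approximation, moving root, almost sure convergence, excitation, Asplund space.

## 1. Introduction

Suppose that the correct setting $\theta_n$ of a process depends on operating conditions $s_n$ that can be measured but not chosen. A run at the setting $X_n$ returns a noisy value of a function $R_n$ that changes sign at $\theta_n$. If $\theta_n$ is constant, this is the problem of Robbins and Monro (1951), and one can arrange that $X_n-\theta_n\to0$ almost surely.

Ruppert (1979) treated the case $\theta_n=\langle\beta,U(s_n)\rangle$, with $U$ a known map into an inner product space and $\beta$ unknown. His Theorem 3.3 gives $n^{-1}\sum_{k\le n}|X_k-\theta_k|\to0$ almost surely if $\|U(s_n)\|=O(n^\gamma)$ with $\gamma<\frac14$. This allows infinitely many large errors, and his Example 4.8 shows that his recursion can make them, even for unit vectors in the plane. To exclude them he assumes finite dimension and an excitation condition on the covariates.

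We show that another procedure needs neither assumption. Under the hypotheses of his theorem with $\gamma=0$, it gives $X_n-\theta_n\to0$ almost surely. It also extends Cesàro convergence to $\gamma\le\frac12$, with a rate when $R_n$ leaves 0 at least linearly (Theorem 4.3). It requires no knowledge of $\gamma$, $\|\beta\|$, the variance, or the constants describing $R_n$. Theorem 4.8 shows that in infinite dimensions the growth conditions and the rate are best possible.

The method is not tied to inner products. Theorem 3.5 gives a necessary and sufficient condition on an arbitrary class of functions $f$, for regression functions bounded away from 0 away from their roots. It implies that if any procedure achieves Ruppert's conclusion for all members of the class and all covariate sequences, then some procedure achieves $X_n-\theta_n\to0$ almost surely. All continuous functions on a compact metric space form such a class. The linear functionals on the unit ball of a Banach space do so precisely when the space is Asplund.

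Related work falls into three groups. In adaptive control there are bounds on cumulative prediction error that require no excitation; see Liu, Zheng, Liu and Guo (2026). Bounds of order $\sqrt n$ for online gradient descent hold in any dimension (Cesa-Bianchi, Long and Warmuth (1996), Zinkevich (2003)), and they suggest the exponent in our rate. Bounds of that order do not control individual errors.

In noisy contextual search, Liu, Paes Leme and Schneider (2021) and Sakaue (2026) obtain finite expected total error, hence almost sure convergence, for bounded linear models in $\mathbb R^d$. There the observation is a randomly flipped sign of the error, so that $R_n$ jumps at its root, and the optimal bound grows with $d$. Wu, Grama and Szpankowski (2023) bound the number of errors in classification with noisy labels, for finite classes and classes of finite Littlestone dimension.

When $f(s_n)$ is revealed exactly, Bousquet, Hanneke, Moran, van Handel and Yehudayoff (2021) characterize the binary classes that can be learned with finitely many mistakes. Wu and Santhanam (2020) study this question for independent covariates. Doron-Arad, Mehalel and Mossel (2026) obtain errors tending to 0 for totally bounded real-valued classes. In our problem $f(s_n)$ is never observed, the signal may vanish at the root, and the noise has only two moments.

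Our main device is a list of intervals that compete to contain $X_n$. Earlier intervals take precedence, and an interval is discarded when the data contradict it in its disputes with a later one. Pairwise testing is also used by Wu, Grama and Szpankowski, and the ordering follows the finite-injury arguments of computability theory. Other borrowed ideas are credited where they occur.

## 2. Notation and assumptions

**2.1 NOTATION.** A *procedure* specifies, for each $n$ and $s_1,\dots,s_n$, the point $X_n$ as a measurable function of $Y_1,\dots,Y_{n-1}$ and possibly of an auxiliary random variable. It may depend on the known class, but not on $f$, $R_n$, $\sigma$, or future covariates. The procedures we construct use no auxiliary variable. Our negative results allow one. Formula (1) of paragraph 2.3 is cited elsewhere as (2.3.1), and so on.

**2.2 ASSUMPTION.** Let $S$ be a set, $T\subset\mathbb R^S$ and $f\in T$. Let $s_n\in S$ be nonrandom, and put $\theta_n=f(s_n)$. The nonrandom Borel functions $R_n$ satisfy
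$$(x-\theta_n)R_n(x)\ge0\quad\text{for all }x.\tag{1}$$
For an increasing sequence of $\sigma$-algebras $\mathcal F_n$, the point $X_n$ is $\mathcal F_n$-measurable, and $Y_n=R_n(X_n)+\xi_n$ is $\mathcal F_{n+1}$-measurable. For some finite $\sigma$,
$$E^{\mathcal F_n}\xi_n=0,\qquad E^{\mathcal F_n}\xi_n^2\le\sigma^2.\tag{2}$$

**2.3 CONDITIONS.** The following conditions are imposed only where stated:
$$\liminf_{n}\ \inf_{|x-\theta_n|\ge\eta}|R_n(x)|>0\quad\text{for every }\eta>0;\tag{1}$$
$$\liminf_{n}\ \inf_{\eta\le|x-\theta_n|\le1/\eta}|R_n(x)|>0\quad\text{for every }\eta\in(0,1);\tag{2}$$
$$|R_n(x)|\le A(1+|x-\theta_n|)\quad\text{for some }A>0\text{ and all }n,x;\tag{3}$$
$$|R_n(x)|\ge c_0\min(|x-\theta_n|,1)\quad\text{for some }c_0>0\text{ and all }n,x.\tag{4}$$
Note that (4) implies (1), and (1) implies (2).

**2.4 ASSUMPTION.** Assumption 2.2 holds, and $U$ is a known map from $S$ into a real inner product space $\mathcal H$. With $U_n=U(s_n)$, we have $\theta_n=\langle\beta,U_n\rangle$ for an unknown $\beta\in\mathcal H$.

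**2.5 REMARK.** Theorem 3.3 of Ruppert (1979) requires Assumption 2.4, condition (2.3.3), and $\|U_n\|=O(n^\gamma)$ with $0\le\gamma<\frac14$. It further requires (2.3.1), or (2.3.2) if $\gamma=0$. Its remaining hypotheses concern the tuning of his recursion.

**2.6 EXAMPLE.** In the *normal model*, $R_n(x)=x-\theta_n$, and the $\xi_n$ are standard normal, independent of each other and of the auxiliary variable. All conditions in 2.3 hold. Since $X_k-Y_k=\theta_k-\xi_k$, every procedure expresses $X_{n+1}$ as a function of $s_1,\dots,s_{n+1}$, the auxiliary variable, and independent $N(\theta_k,1)$ variables, $k\le n$. This function does not depend on $f$.

## 3. General results

We first describe a way of correcting an arbitrary proposal $Z_n$ before it is used.

**3.1 CONSTRUCTION.** *Band* $i$ is a sequence of intervals $B_{in}=[l_{in},r_{in}]$, $n\ge i$, where $l_{in}<r_{in}$ are determined by $s_1,\dots,s_n$. Call the band *correct* if
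$$\inf_{n\ge i}\min(\theta_n-l_{in},\,r_{in}-\theta_n)>0.$$
The experimenter does not know which bands are correct.

At time $n$ let $Z_n$ be a real number, and let $L_n\subset\{1,\dots,n\}$ be a set of bands that have not been discarded. Both are $\mathcal F_n$-measurable. Obtain $X_n$ by projecting $Z_n$ successively onto the intervals $B_{in}$, $i\in L_n$, in decreasing order of $i$. Put
$$c_{in}=\begin{cases}1&\text{if }i\in L_n\text{ and }X_n\ge r_{in},\\-1&\text{if }i\in L_n\text{ and }X_n\le l_{in},\\0&\text{otherwise.}\end{cases}$$
Thus $c_{in}$ is the sign that band $i$ predicts for $R_n(X_n)$.

For $i<j$, call $n$ an *$(i,j)$-dispute* if $c_{in}c_{jn}=-1$. Let $I_{ijn}$ be the indicator of this event, and let $\nu_{ijn}=\sum_{k\le n}I_{ijk}$. With $0/0=0$, define
$$J_{ijn}=\sum_{k\le n}I_{ijk}\,c_{ik}Y_k/\nu_{ijk}.$$
After time $n$, band $i$ is permanently *discarded* if $J_{ijn}<-j^2$ for some $j>i$.

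**3.2 LEMMA.** *Let $x$ be obtained from $z$ by projecting successively onto finitely many intervals $[l_i,r_i]$, in decreasing order of $i$.*

*(i) If $x>z$, then $x\le l_i$ for some $i$. If $x<z$, then $x\ge r_i$ for some $i$.*

*(ii) If $x\le l_i$ or $x\ge r_i$, then $x$ is an endpoint of an interval with index at most $i$.*

PROOF. If $l_i<x$ for all $i$, every projection maps $(-\infty,x)$ into itself, so $z<x$ is impossible. This and its mirror image prove (i).

For (ii), if no projection after the one onto $[l_i,r_i]$ moves the point, then $x$ lies in that interval and is one of its endpoints. Otherwise the last move ends at an endpoint of an interval with smaller index. ∎

**3.3 LEMMA.** *Let Assumption 2.2 hold and let $X_n$ be given by 3.1. Suppose that (2.3.1) holds, or that (2.3.2) holds and $\sup_n(|l_{in}-\theta_n|+|r_{in}-\theta_n|)<\infty$ for each $i$.*

*(i) For each correct band $j$ there are nonrandom $\delta_j>0$ and $n_j$ such that $c_{jn}R_n(X_n)\ge\delta_j$ whenever $c_{jn}\ne0$ and $n\ge n_j$.*

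*(ii) Almost surely, only finitely many correct bands are ever discarded.*

*(iii) Almost surely, for each correct band $j$ there are only finitely many $n$ with $j\in L_n$ and $X_n\notin B_{jn}$.*

PROOF. If $j$ is correct and $c_{jn}\ne0$, then $c_{jn}(X_n-\theta_n)$ is at least a positive constant depending only on $j$. By (2.2.1),
$$c_{jn}R_n(X_n)\ge0,\tag{1}$$
and (i) follows under (2.3.1). Under the alternative hypothesis, Lemma 3.2(ii) shows that $X_n$ is an endpoint of one of $B_{1n},\dots,B_{jn}$. Hence $|X_n-\theta_n|$ is also bounded above at these times, and (2.3.2) gives (i).

Write $J_{ijn}=J'_{ijn}+J''_{ijn}$, where $Y_k$ is replaced by $\xi_k$ in $J'$ and by $R_k(X_k)$ in $J''$. The coefficient of $\xi_k$ is $\mathcal F_k$-measurable, and the squares of these coefficients sum to at most $\sum_{\nu\ge1}\nu^{-2}<2$. Thus $J'_{ijn}$ is a martingale in $n$ with second moment at most $2\sigma^2$. It converges almost surely, and
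$$P\big(\sup_n|J'_{ijn}|>j^2\big)\le2\sigma^2j^{-4}.$$
These probabilities are summable over all pairs $i<j$. Almost surely, therefore, the event occurs for only finitely many pairs. If $i$ is correct, then $J''_{ijn}\ge0$ by (1), so $i$ can be discarded only through one of those pairs. This proves (ii).

For (iii), take an outcome for which all the martingales converge. Suppose $j$ is correct, $j\in L_n$ and $X_n\notin B_{jn}$. Apply Lemma 3.2(i) to the projections that follow the one onto $B_{jn}$. It shows that $n$ is an $(i,j)$-dispute for some $i<j$.

If this happens infinitely often, a single $i<j$ has infinitely many disputes with $j$, and so is never discarded. But at every such dispute with $n\ge n_j$,
$$c_{in}R_n(X_n)=-c_{jn}R_n(X_n)\le-\delta_j.$$
The harmonic series diverges, so $J''_{ijn}\to-\infty$ and hence $J_{ijn}\to-\infty$. Band $i$ is then discarded, a contradiction. ∎

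**3.4 DEFINITION.** A *generator* for $T$ assigns to each finite $F\subset S$ a countable set $G(F)\subset\mathbb R^S$, with the following property. For every $f\in T$, every nonempty countable $D\subset S$ and every $\varepsilon>0$, there are a finite $F\subset D$ and a $g\in G(F)$ with
$$\sup_{s\in D}|f(s)-g(s)|\le\varepsilon.$$
The name follows a similar notion for Banach spaces in Cúth and Fabian (2016).

**3.5 THEOREM.** *For any set $S$ and any $T\subset\mathbb R^S$, the following are equivalent.*

*(a) There is a procedure for which $X_n-\theta_n\to0$ almost surely whenever Assumption 2.2 and (2.3.1) hold.*

*(b) There is a procedure for which, in the normal model, $n^{-1}\sum_{k\le n}|X_k-\theta_k|\to0$ in probability for every $f\in T$ and every sequence $\{s_n\}$.*

*(c) $T$ has a generator.*

PROOF. Clearly (a) implies (b).

Assume (c). We may take each $G(F)$ nonempty and arrange it in a sequence, with repetitions allowed. Consider triples $(I,p,q)$, where $I$ is a finite set of positive integers and $p,q$ are positive integers. List them as $(I_i,p_i,q_i)$ so that each occurs infinitely often and $I_i\subset\{1,\dots,i\}$. Let $g_i$ be the $p_i$th member of $G(\{s_k:k\in I_i\})$, and put
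$$B_{in}=[g_i(s_n)-2/q_i,\ g_i(s_n)+2/q_i].$$
Use Construction 3.1 with $Z_n=0$, letting $L_n$ contain every undiscarded band $i\le n$.

Fix $q$. Definition 3.4, with $D=\{s_1,s_2,\dots\}$, gives infinitely many $i$ with $q_i=q$ and $\sup_n|g_i(s_n)-\theta_n|\le1/q$. These bands are correct. By Lemma 3.3, almost surely one of them is never discarded and contains $X_n$ for all large $n$. Hence $\limsup|X_n-\theta_n|\le3/q$. As $q$ is arbitrary, (a) follows.

Now assume (b). We adapt the locking-sequence argument of Blum and Blum (1975). Fix $f$, $D$ and $\varepsilon$. We claim that there is a finite string $\tau=(s_1,\dots,s_p)$ from $D$, possibly empty, such that
$$P\big(|X_{p+1}-f(s)|>\varepsilon\big)\le\tfrac14\quad\text{for every choice }s_{p+1}=s\in D.\tag{1}$$
Otherwise we could choose $s_1,s_2,\dots$ recursively so that $P(|X_n-\theta_n|>\varepsilon)>\frac14$ for every $n$. The proportion of $k\le n$ with $|X_k-\theta_k|>\varepsilon$ would then have expectation above $\frac14$. By (b) and bounded convergence, that expectation tends to 0. This proves the claim.

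For any string $\tau$ of length $p$, any $t\in\mathbb Q^p$ and any $s\in S$, represent $X_{p+1}$ as in Example 2.6, with covariates $(\tau,s)$. Let $g_{\tau,t}(s)$ be its smallest median when the $p$ normal variables are given the mean vector $t$. Let $G(F)$ consist of all $g_{\tau,t}$ with $\tau$ a string from $F$. This set is countable and does not depend on $f$.

For the string in (1), choose $t$ so close to $(f(s_1),\dots,f(s_p))$ that the two normal laws are at total variation distance less than $\frac14$. Under the mean $t$, the probability in (1) is then less than $\frac12$ for every $s\in D$. Consequently $|g_{\tau,t}(s)-f(s)|\le\varepsilon$ on $D$, and $G$ is a generator. ∎

For many classes the criterion takes a simpler form.

**3.6 THEOREM.** *The conditions of Theorem 3.5 imply the following one.*

*(d) For every countable $D\subset S$, the restrictions to $D$ of the members of $T$ form a separable set under uniform convergence on $D$.*

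*Conversely, (d) implies those conditions if $S$ is countable, or if $T$ is a countable union of sets that are compact under pointwise convergence.*

PROOF. A countable set has countably many finite subsets, so (c) implies (d). If $S$ is countable, (d) supplies a generator that does not depend on $F$.

Suppose (d) holds and $T=\bigcup_jK_j$ with each $K_j$ compact. Fix $K=K_j$ and $\varepsilon=1/q$. We use a real-valued version of the game of Bousquet et al. (2021). In round $k$, player I names $(s_k,x_k)\in S\times\mathbb Q$, and player II answers with $\omega_k\in\{-1,1\}$. Player II wins if, for some finite $n$, no $f\in K$ satisfies
$$\omega_k(f(s_k)-x_k)\ge\varepsilon\quad\text{for all }k\le n.\tag{1}$$
Otherwise I wins. By the theorem of Gale and Stewart (1953), if every win of one player is decided after finitely many moves, then one of the players has a winning strategy.

Suppose I has one. The points it names against all possible answers form a countable set $D$. By compactness, each infinite sequence of answers has an $f\in K$ satisfying (1) for all $n$. The functions belonging to two different sequences differ by at least $2\varepsilon$ at the point where the answers first differ. There are uncountably many sequences, which contradicts (d).

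So fix a winning strategy for II. For a finite list $\tau$ of moves of I, let $g_\tau(s)$ be the infimum of the rational $x$ for which, after $\tau$, the strategy answers $(s,x)$ with $1$. Put $g_\tau(s)=0$ if the infimum is not finite.

Given $f\in K$ and $D$, consider the lists with points in $D$ for which $f$ satisfies (1) under the answers of this strategy. The empty list is one of them. Since II wins, one such list $\tau$ has no extension of the same kind. After $\tau$, for each $s\in D$, the answer to $(s,x)$ must be $-1$ if $x\le f(s)-\varepsilon$, and $1$ if $x\ge f(s)+\varepsilon$. Thus $|g_\tau-f|\le\varepsilon$ on $D$. Let $G(F)$ contain the functions $g_\tau$, for all $j$ and $q$ and all lists with points in $F$. This is a generator. ∎

**3.7 EXAMPLES.** (i) Let $T$ consist of all continuous functions on a compact metric space. A countable uniformly dense subset gives a generator, so (a) holds. Since the functions are bounded, Lemma 3.3 allows (2.3.2) in place of (2.3.1). Theorems 3.7 and 3.9 of Ruppert (1979) give Cesàro convergence for functions on an interval that are Hölder of order above $\frac12$ or have a square integrable derivative. Here continuity suffices, and the errors themselves tend to 0.

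(ii) Let $S$ be the unit ball of a Banach space and $T$ its dual. By Alaoglu's theorem, $T$ is a countable union of pointwise compact sets. By the Hahn–Banach theorem, (d) says that every separable subspace has a separable dual, that is, the space is Asplund. Thus (a) holds for $c_0$ and every reflexive space, while even (b) fails for $\ell^1$. For the topological background of (d), see Namioka (1987).

(iii) The indicators of the intervals $[t,1]$, $0\le t\le1$, are at mutual uniform distance 1 on the rationals in $[0,1]$. Hence no procedure guarantees even Cesàro convergence for all nondecreasing $f:[0,1]\to[0,1]$.

## 4. Restriction to inner product spaces

**4.1 FOREWORD.** Under Assumption 2.4 the bands can be written down explicitly, and they control each error relative to $1+\|U_n\|$. To control the average error as well, we take $Z_n$ from a weighted collection of recursions similar to Ruppert's. The weights and the quadratic function $Q_n$ below follow the MetaGrad method of van Erven and Koolen (2016). The corrections made by the bands could spoil the performance of $Z_n$, so each band is given a budget.

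**4.2 THE PROCEDURE.** Let $u_n$ be the least of $1,2,4,\dots$ that is at least $\|U_n\|$, and put $V_n=U_n/u_n$.

Consider pairs $(\alpha,q)$, where $\alpha$ is a finitely supported rational sequence and $q$ is a positive integer. List them as $(\alpha_i,q_i)$ so that each occurs infinitely often, $\alpha_i$ is supported in $\{1,\dots,i\}$, and $\sum_k|\alpha_i(k)|\le i$. Put $b_i=\sum_k\alpha_i(k)V_k$, so that $\|b_i\|\le i$. Let $B_{in}$ have center $\langle b_i,U_n\rangle$ and half-length $2u_n/q_i$.

*Stage* $m$ consists of the times $N\le n<2N$, where $N=2^{m-1}$. Within this stage write
$$M=N^{1/3},\qquad\lambda=N^{-2/5},\qquad a_k=1/(k\sqrt N).$$
A *cell* consists of the times in one stage that share a value of $u_n$. Each cell has its own vectors $\beta^\kappa$ and weights $w^\kappa$, indexed by $\kappa=(i,k)\in\{1,\dots,m\}^2$. Initially $\beta^\kappa=b_i$ and $w^\kappa=1$. At time $n$, using the quantities of its cell, do the following.

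1. Set $z_n^\kappa=\langle\beta^\kappa,V_n\rangle$, $z_n=\sum_\kappa w^\kappa z_n^\kappa/\sum_\kappa w^\kappa$ and $Z_n=u_nz_n$.

2. Let $L_n$ consist of the bands $i\le m$ that are neither discarded nor suspended in this cell. Obtain $X_n$ from Construction 3.1, observe $Y_n$, and apply the discarding rule.

3. Put $x_n=X_n/u_n$, $y_n=\max(-M,\min(Y_n,M))$ and
$$Q_n(z)=y_n(x_n-z)-\lambda y_n^2(x_n-z)^2.$$
With $\Pi_m$ the projection onto the ball of radius $m$ about 0, update
$$w^\kappa\leftarrow w^\kappa\exp(\lambda Q_n(z_n^\kappa)),\qquad\beta^\kappa\leftarrow\Pi_m\big(\beta^\kappa+a_kQ_n'(z_n^\kappa)V_n\big).$$

4. If $X_n\ne Z_n$, *charge* the amount $y_n(x_n-z_n)$ to the least $i$ with $c_{in}(X_n-Z_n)<0$. Such an $i$ exists by Lemma 3.2(i). Once the sum of a band's charges in a cell exceeds $1/\lambda$, the band is *suspended* for the rest of that cell.

The procedure uses the covariates only through the numbers $\langle U_k,U_n\rangle$. It updates $O(\log^2n)$ vectors at time $n$.

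**4.3 THEOREM.** *Let Assumption 2.4 hold. Suppose that (2.3.1) holds, or that (2.3.2) holds and $\sup_n\|U_n\|<\infty$. Then the procedure 4.2 has the following properties almost surely.*

*(i) $(X_n-\theta_n)/(1+\|U_n\|)\to0$. In particular, $X_n-\theta_n\to0$ if $\sup_n\|U_n\|<\infty$.*

*(ii) If (2.3.3) holds and $\|U_n\|=O(n^{1/2})$, then $n^{-1}\sum_{k\le n}|X_k-\theta_k|\to0$.*

*(iii) If (2.3.3) and (2.3.4) hold and $\|U_n\|=O(n^\gamma)$ with $0\le\gamma\le\frac12$, then*
$$n^{-1}\sum_{k\le n}|X_k-\theta_k|=o(n^{\gamma/2-1/4}).$$

For the proof we complete $\mathcal H$ and replace $\beta$ by its projection onto the closed span of the $U_n$. This changes no $\theta_n$, and $\beta$ can now be approximated in norm by the $b_i$.

We consider only stages so late that $m\ge\|\beta\|$ and
$$400\,m^2\lambda M\le1,\tag{1}$$
which is possible because $\lambda M=N^{-1/15}$. We have $|z_n^\kappa|\le m$ and $|z_n|\le m$. Also $X_n$ is either $Z_n$ or an endpoint of a band $i\le m$, so $|x_n|\le m+2$. Hence
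$$|x_n-z|\le4m\quad\text{and}\quad\lambda|y_n(x_n-z)|\le\tfrac12\quad\text{whenever }|z|\le m.\tag{2}$$
Finally, put $\rho_n=\min(|R_n(X_n)|,M/2)$.

**4.4 LEMMA.** *(i) We have $E^{\mathcal F_n}y_n^2\le8\rho_n^2+2\sigma^2$. If $c\in\{-1,1\}$ and $t\in[0,1/(16M)]$ are $\mathcal F_n$-measurable, then on the event $cR_n(X_n)\ge0$,*
$$E^{\mathcal F_n}(cy_n-ty_n^2)\ge\tfrac34\rho_n-2\sigma^2/M.$$

*(ii) Let $\zeta_n$ be $\mathcal F_{n+1}$-measurable, with $|\zeta_n|\le1$ for all $n$ beyond a nonrandom time. Almost surely, in every cell of every sufficiently late stage, the sums over each initial segment of the cell satisfy*
$$\sum\zeta_n\le\sum E^{\mathcal F_n}(\zeta_n+\zeta_n^2)+m.$$

PROOF. The first bound follows from $|y_n|\le2\rho_n+|\xi_n|$. For the second we may take $c=1$, by symmetry. Truncation is monotone, so
$$y_n\ge\rho_n+\xi_n-(\xi_n-M/2)^+\ge\rho_n+\xi_n-\xi_n^2/(2M).$$
Take conditional expectations and subtract $t(8\rho_n^2+2\sigma^2)$, which is at most $\rho_n/4+\sigma^2/(8M)$.

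For (ii), note that $e^x\le1+x+x^2$ for $|x|\le1$. Along a cell, $\exp\sum[\zeta_n-E^{\mathcal F_n}(\zeta_n+\zeta_n^2)]$ is therefore a nonnegative supermartingale starting at 1. It ever exceeds $e^m$ with probability at most $e^{-m}$. The cells are nonrandom, and stage $m$ has at most $2^{m-1}$ of them. Since $\sum2^me^{-m}<\infty$, the Borel–Cantelli lemma applies. ∎

**4.5 PROOF OF THEOREM 4.3(i).** The hypotheses of Lemma 3.3 hold, because the endpoints of $B_{in}$ lie within $(\|b_i-\beta\|+2)u_n$ of $\theta_n$.

We first show that a correct band $j$ is almost surely suspended in only finitely many stages. Let $\zeta_n$ be $m\lambda$ times the charge to $j$ at time $n$, and 0 if there is no charge. Whether $j$ is charged is decided by $\mathcal F_n$. When it is,
$$\zeta_n=-t\,c_{jn}y_n,\qquad t=m\lambda|x_n-z_n|\le4m^2\lambda\le1/(16M).$$
Thus $|\zeta_n|\le1$. By Lemmas 3.3(i) and 4.4(i), at such times in all late stages,
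$$E^{\mathcal F_n}(\zeta_n+\zeta_n^2)\le-t\left(\tfrac34\delta_j-2\sigma^2/M\right)\le0.$$
By Lemma 4.4(ii), the accumulated charges to $j$ never exceed $m/(m\lambda)=1/\lambda$ in any cell of a sufficiently late stage, as asserted.

Now fix $q$. Infinitely many $i$ have $q_i=q$ and $\|b_i-\beta\|\le1/q$. For these $i$, the root $\theta_n$ lies within $u_n/q$ of the center of $B_{in}$, so the bands are correct. By Lemma 3.3(ii), almost surely one of them is never discarded. It then belongs to $L_n$ for all large $n$, and by Lemma 3.3(iii) it eventually contains $X_n$. Hence
$$\limsup_n|X_n-\theta_n|/u_n\le3/q.$$
Since $u_n\le1+2\|U_n\|$ and $q$ is arbitrary, (i) follows. ∎

**4.6 LEMMA.** *Suppose Assumption 2.4 and (2.3.3) hold, and $\|U_n\|=O(n^\gamma)$ with $0\le\gamma\le\frac12$. Then, almost surely,*
$$\limsup_{m\to\infty}\ N^{-1/2-\gamma}\sum_{N\le n<2N}(\rho_n-4\sigma^2/M)\,|X_n-\theta_n|\le0.$$

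PROOF. Choose $C$ so that $u_n\le CN^\gamma$ throughout every stage. Fix an integer $k\ge256AC$ and an $i$ with $\|b_i-\beta\|\le1/k$. Put $\kappa=(i,k)$ and $a=a_k$, and let $m\ge\max(i,k)$. Until the last paragraph, sums are over one cell of stage $m$.

We have $e^{x-x^2}\le1+x$ for $|x|\le\frac12$. By (4.3.2) and the definition of $z_n$, the update at time $n$ therefore multiplies the total weight by at most $1+\lambda y_n(x_n-z_n)$. Each nonzero $y_n(x_n-z_n)$ is charged to one of $m$ bands. A band's total is at most $1/\lambda$ before its last charge, and so at most $1/\lambda+4mM\le2/\lambda$ after it. The final total weight is thus at most $m^2e^{2m}\le e^{4m}$. The same bound holds for $w^\kappa$, so
$$\sum Q_n(z_n^\kappa)\le4m/\lambda.\tag{1}$$

The function $Q_n$ is concave, and $|Q_n'(z_n^\kappa)|\le2|y_n|$ by (4.3.2). The projection $\Pi_m$ does not increase the distance to $\beta$. If $\beta^\kappa$ and $\beta^\kappa_+$ denote the vector before and after the update, it follows that
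$$Q_n(\langle\beta,V_n\rangle)-Q_n(z_n^\kappa)\le Q_n'(z_n^\kappa)\langle\beta-\beta^\kappa,V_n\rangle\le\frac{\|\beta^\kappa-\beta\|^2-\|\beta_+^\kappa-\beta\|^2}{2a}+2ay_n^2.$$
Put $d_n=(X_n-\theta_n)/u_n=x_n-\langle\beta,V_n\rangle$, so that $|d_n|\le4m$. Summing and using (1), we obtain
$$\sum(y_nd_n-\lambda y_n^2d_n^2-2ay_n^2)\le\frac{\sqrt N}{2k}+\frac{4m}\lambda.\tag{2}$$

Let $\zeta_n$ be $-\lambda$ times the summand in (2). Then $\zeta_n=-p+p^2+g$, where $p=\lambda y_nd_n$ and $g=2\lambda ay_n^2$. Here $|p|\le\frac12$. Also $0\le g\le\frac14$, by (4.3.1) and $aM\le1$. Consequently $|\zeta_n|\le1$ and $\zeta_n+\zeta_n^2\le-p+6p^2+2g$. By (2) and Lemma 4.4(ii), almost surely in every cell of every sufficiently late stage,
$$\sum E^{\mathcal F_n}(y_nd_n-6\lambda y_n^2d_n^2-4ay_n^2)\le\frac{\sqrt N}{2k}+\frac{5m}\lambda.\tag{3}$$

When $d_n\ne0$, apply Lemma 4.4(i) with $c=\operatorname{sign}d_n$ and $t=6\lambda|d_n|\le24m\lambda\le1/(16M)$. This gives
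$$E^{\mathcal F_n}(y_nd_n-6\lambda y_n^2d_n^2)\ge(\tfrac34\rho_n-2\sigma^2/M)|d_n|,\tag{4}$$
which also holds when $d_n=0$.

By (2.3.3), $\rho_n\le A(1+u_n|d_n|)$. Treating the cases $u_n|d_n|\le1$ and $u_n|d_n|>1$ separately, we get $\rho_n^2\le4A^2+2Au_n\rho_n|d_n|$. Since $\gamma\le\frac12$, we have $64aAu_n\le64AC/k\le\frac14$. Therefore
$$4aE^{\mathcal F_n}y_n^2\le a(128A^2+8\sigma^2)+\tfrac14\rho_n|d_n|.\tag{5}$$

Insert (4) and (5) in (3). A cell has at most $N$ times, and $u_n$ has a constant value $u$ on it. Multiplying by $2u$, we find
$$\sum(\rho_n-4\sigma^2/M)|X_n-\theta_n|\le u\,(K\sqrt N/k+10mN^{2/5}),$$
where $K=1+256A^2+16\sigma^2$.

The values of $u$ for the cells of a stage are distinct powers of 2, so their sum is at most $2CN^\gamma$. Adding over the cells shows that the upper limit in the lemma is almost surely at most $2CK/k$. Let $k\to\infty$. ∎

**4.7 PROOF OF THEOREM 4.3(ii) AND (iii).** For bounded $U_n$, part (ii) follows from (i). In (ii) we may therefore assume (2.3.1), and we take $\gamma=\frac12$.

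In either part, fix $\eta\in(0,1)$ and put $\varepsilon=\eta N^{\gamma/2-1/4}$. There is a $\delta>0$, independent of $m$, such that in all late stages
$$|X_n-\theta_n|\ge\varepsilon\quad\text{implies}\quad\rho_n\ge\delta\varepsilon.$$
In (ii) this follows from (2.3.1), since $\varepsilon=\eta$. In (iii) it follows from (2.3.4). Also $4\sigma^2/M\le\delta\varepsilon/2$ in late stages, because $N^{-1/3}=o(\varepsilon)$. Whether or not $|X_n-\theta_n|\ge\varepsilon$, we then have
$$(\rho_n-4\sigma^2/M)|X_n-\theta_n|\ge\tfrac12\delta\varepsilon\,(|X_n-\theta_n|-2\varepsilon).$$
Lemma 4.6 now gives, almost surely,
$$\sum_{N\le n<2N}|X_n-\theta_n|\le2N\varepsilon+o(N^{1/2+\gamma}/\varepsilon)=(2\eta+o(1))N^{3/4+\gamma/2}.$$
Let $\eta\to0$ along a sequence. The sum over stage $m$ is thus $o(N^{3/4+\gamma/2})$. Adding over the stages up to and including the one containing $n$ gives $\sum_{k\le n}|X_k-\theta_k|=o(n^{3/4+\gamma/2})$, which proves both parts. ∎

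The last theorem shows that each part of Theorem 4.3 is sharp.

**4.8 THEOREM.** *Consider the normal model with $S=\mathcal H=\ell^2$ and $U(s)=s$. Let $v_n\ge1$ be nondecreasing, let $h_n>0$, and fix any procedure.*

*(i) If $\liminf h_n/v_n=0$, there are $\beta$ and $\{U_n\}$ with $\|U_n\|\le v_n$ for which $(X_n-\theta_n)/h_n$ does not tend to 0 in probability.*

*(ii) If $h_n\le1$ and $\liminf nh_{2n}^4/v_n^2=0$, there are $\beta$ and $\{U_n\}$ with $\|U_n\|\le v_n$ for which $(nh_n)^{-1}\sum_{k\le n}|X_k-\theta_k|$ does not tend to 0 in probability.*

PROOF. In both parts we use the standard device of giving the coordinates of $\beta$ independent symmetric random signs. We set $U_n=0$ at all times not mentioned.

(i) Choose $n_1<n_2<\cdots$ with $h_{n_j}/v_{n_j}\le2^{-j}$. With $e_j$ the unit vectors, let $U_{n_j}=v_{n_j}e_j$ and $\beta=\sum_j\pm(h_{n_j}/v_{n_j})e_j$. Then $\theta_{n_j}=\pm h_{n_j}$, with a sign independent of $X_{n_j}$. Averaged over the signs,
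$$P(|X_{n_j}-\theta_{n_j}|\ge h_{n_j})\ge\tfrac12\quad\text{for every }j.$$
By bounded convergence, this probability cannot tend to 0 for every choice of signs.

(ii) Choose $N_j$ with $N_{j+1}\ge2N_j$ and $N_jh_{2N_j}^4/v_{N_j}^2\le4^{-j}$. For a given $j$ write $N=N_j$, $h=h_{2N}$, $v=v_N$ and $p=\lfloor h^{-2}\rfloor\ge h^{-2}/2$. Split the block $N<n\le2N$ into $\lceil N/p\rceil$ groups of at most $p$ times. Give each group a new unit vector $e$. On that group let $U_n=ve$, and let $\langle\beta,e\rangle=\pm h/v$. All other coordinates of $\beta$ are 0.

Block $j$ contributes to $\|\beta\|^2$ at most
$$(2Nh^2+1)h^2/v^2\le2\cdot4^{-j}+2^{-j},$$
so $\beta\in\ell^2$.

At any time $n$ in the block, $\theta_n=\pm h$. By Example 2.6, the only information about its sign consists of fewer than $p$ independent $N(\theta_n,1)$ observations. Every guess of the sign is therefore wrong with probability at least $\Phi(-h\sqrt p)\ge\Phi(-1)$, where $\Phi$ is the standard normal distribution function. Since $|X_n-\theta_n|<h$ forces $X_n$ to have the right sign,
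$$P(|X_n-\theta_n|\ge h)\ge\Phi(-1).$$

Let $\phi_j$ be the proportion of times in block $j$ with $|X_n-\theta_n|\ge h$. Averaged over the signs, $E\phi_j\ge\Phi(-1)$. On the other hand,
$$\phi_j\le2\,(2Nh_{2N})^{-1}\sum_{k\le2N}|X_k-\theta_k|.$$
If the right side tended to 0 in probability for every choice of signs, bounded convergence would give $E\phi_j\to0$, a contradiction. ∎

**4.9 REMARKS.** Take $h_n=1$ in Theorem 4.8 and compare with Theorem 4.3, under (2.3.1) and (2.3.3). For $\mathcal H=\ell^2$ and a nondecreasing bound $v_n\ge1$ on $\|U_n\|$, convergence of $X_n-\theta_n$ to 0 can be guaranteed if and only if $v_n=O(1)$. Cesàro convergence can be guaranteed if and only if $v_n=O(n^{1/2})$.

Taking $v_n=n^\gamma$ in Theorem 4.8(ii) shows that no fixed sequence of smaller order can replace $n^{\gamma/2-1/4}$ in Theorem 4.3(iii). By Theorem 4.8(i), no rate can be attached to the individual errors in Theorem 4.3(i), even for bounded $U_n$.

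All these statements are asymptotic. The constants in Procedure 4.2 were chosen to simplify the proofs, and we make no claim about its behavior in small samples.

## References

Blum, L. and Blum, M. (1975). Toward a mathematical theory of inductive inference. *Information and Control* **28** 125–155.

Bousquet, O., Hanneke, S., Moran, S., van Handel, R. and Yehudayoff, A. (2021). A theory of universal learning. *Proc. 53rd ACM Symposium on Theory of Computing.* arXiv:2011.04483.

Cesa-Bianchi, N., Long, P. M. and Warmuth, M. K. (1996). Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Trans. Neural Networks* **7** 604–619.

Cúth, M. and Fabian, M. (2016). Asplund spaces characterized by rich families and separable reduction of Fréchet subdifferentiability. *J. Funct. Anal.* **270** 1361–1378.

Doron-Arad, I., Mehalel, I. and Mossel, E. (2026). Online realizable regression and applications for ReLU networks. arXiv:2602.19172.

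Gale, D. and Stewart, F. M. (1953). Infinite games with perfect information. In *Contributions to the Theory of Games* **2** 245–266. Princeton Univ. Press.

Liu, A., Paes Leme, R. and Schneider, J. (2021). Optimal contextual pricing and extensions. *Proc. ACM-SIAM Symposium on Discrete Algorithms.* arXiv:2003.01703.

Liu, Y., Zheng, X., Liu, Z. and Guo, L. (2026). Gradient-based adaptive prediction and control for nonlinear dynamical systems. arXiv:2602.11899.

Namioka, I. (1987). Radon–Nikodým compact spaces and fragmentability. *Mathematika* **34** 258–281.

Robbins, H. and Monro, S. (1951). A stochastic approximation method. *Ann. Math. Statist.* **22** 400–407.

Ruppert, D. (1979). A new dynamic stochastic approximation procedure. *Ann. Statist.* **7** 1179–1195.

Sakaue, S. (2026). Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572.

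van Erven, T. and Koolen, W. M. (2016). MetaGrad: multiple learning rates in online learning. *Advances in Neural Information Processing Systems* **29**.

Wu, C., Grama, A. and Szpankowski, W. (2023). Robust online classification: from estimation to denoising. arXiv:2309.01698.

Wu, C. and Santhanam, N. (2020). Prediction with eventual almost sure guarantees. arXiv:2001.03710.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *Proc. 20th International Conference on Machine Learning* 928–936.
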